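# Differentially Private Ranking Beyond Per-Key Sanitizers

Claude

*Autonomous unpublished manuscript*

## Abstract

Keys are usually ranked under differential privacy by adding independent noise to their frequencies and sorting. Cohen, Geri, Sarlós and Stemmer showed that their sanitizer, PWS, is the best such per-key scheme for ordinal statistics. We determine how far it can be improved by arbitrary mechanisms.

We give an $O(n\log n)$-time sanitizer for $n$ keys that consults the true frequencies to undo some inversions in the noisy order, at no cost in privacy. Under pure privacy it is never worse than PWS on any pair of keys, and it can be better by an unbounded factor. On every dataset its Kendall distance is within a constant factor of the optimum, even against mechanisms tailored to the multiset of frequencies. The minimax probability of inverting two keys whose frequencies differ by $d$ is $\Theta(\min\{n,1+\varepsilon d\}e^{-\varepsilon d})$. Finally, the entire order becomes recoverable when the gaps between frequencies pass the sharp threshold $(\ln n)/(2\varepsilon)$, whereas PWS still fails at twice this gap. The results extend to sparse $(\varepsilon,\delta)$-private outputs with optimal reporting probabilities, up to additive terms that vanish with $\delta$.

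## 1 Introduction

A histogram is often computed only to learn an order: which queries, products or locations are more popular than which. We study how accurately this order can be released under element-level differential privacy [DMNS06].

A dataset $\boldsymbol w$ gives each of $n$ keys $x$ an integer frequency $w_x$. A *ranking sanitizer* outputs an ordered list of keys. A pair with $w_x>w_y$ has *gap* $d=w_x-w_y$, and it is *inverted* if $y$ is placed before $x$. The number of inverted pairs is the Kendall distance, which determines the Kendall-$\tau$ correlation.

Cohen, Geri, Sarlós and Stemmer [CGSS21] introduced Private Weighted Sampling (PWS). Their Corollary 6.1 states that sorting by PWS frequencies maximizes both the expected Kendall-$\tau$ correlation and the probability that a set of keys is ordered correctly. The result is described as optimality over all private sanitization schemes. Its proof concerns *per-key* schemes, which draw a value for each key independently.

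**Informal Problem 1.1.** How much better than PWS can a ranking sanitizer be if it may process the keys jointly?

With two keys there is an easy gain. Adding noise once, to the difference, gives inversion probability $e^{-\varepsilon d}/2$. Adding noise to each key gives $\Theta((1+\varepsilon d)e^{-\varepsilon d})$, because the noisy values can cross anywhere between the true ones. With many keys, however, each frequency takes part in $n-1$ comparisons, and losing even a small constant factor in $\varepsilon$ would erase the gain at large gaps. We show how to keep the gain with no loss in $\varepsilon$, and we identify the datasets on which it is available.

### 1.1 Our Contributions

We summarize the results for $\delta=0$. The theorems also cover sparse outputs with $\delta>0$. Our constructions are for private histograms, that is, PWS without sampling. Our lower bounds also apply to mechanisms that sample.

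**Sorting noisy counts is dominated.** The sanitizer *Repair* (Section 4) sorts noisy counts and then swaps certain adjacent pairs that it knows to be inverted. It has the same privacy parameters as PWS. On every dataset, its inversions are a subset of those of PWS under a natural coupling.

**The optimal Kendall distance on every dataset.** Let $m_x$ be the number of keys with frequency $w_x$. Among mechanisms that treat key labels symmetrically, the optimal expected Kendall distance on $\boldsymbol w$ is
$$\Theta\Big(\sum_{w_x>w_y}e^{-\varepsilon(w_x-w_y)}\min\{1+\varepsilon(w_x-w_y),\ \ln(m_x+m_y)\}\Big),$$
and Repair attains it for all $\boldsymbol w$ at once (Section 5). PWS always pays the first term of the minimum.

**Where PWS cannot be improved.** On any pair, a symmetric mechanism's advantage over random guessing is at most $1+1/\max\{m_x,m_y\}$ times that of PWS. So the guarantee of [CGSS21] does extend, asymptotically, to frequencies that many keys share. PWS is also within a constant factor of every symmetric mechanism that releases accurate frequencies along with the order.

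**The worst pair.** The minimax inversion probability at gap $d$ is $\Theta(\min\{n,1+\varepsilon d\}e^{-\varepsilon d})$ (Section 6).

**A sharp threshold for the entire order.** Suppose all gaps are at least $d$. The exact order can be released with probability tending to $1$ if $\varepsilon d-\frac12\ln n\to\infty$. The worst-case success probability of every mechanism tends to $0$ if $\varepsilon d-\frac12\ln n\to-\infty$. Just above this threshold, PWS succeeds with probability at most $\exp(-n^{1/2-o(1)})$ (Section 7).

## 2 Related Work

The closest work is [CGSS21]. Without sampling, PWS adds a truncated form of the geometric noise of [GRS12], and its reporting probabilities were obtained independently in [DVGM22]. Awan and Slavković [AS18] and Awan and Vadhan [AV23] study noise that exactly meets the privacy constraints for a single statistic. The iterated trade-off function in Appendix B comes from these works and from the group privacy analysis of [DRS22]. We know of no earlier mechanism that improves on sorted PWS frequencies for ranking $n$ keys under element-level privacy.

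For selecting a single key, permute-and-flip dominates the exponential mechanism [MS20]. Gillenwater et al. [GJMR22] select a top-$k$ sequence jointly when a user may affect every count, and note that Laplace noise is superior to their method when a user affects only one. Cai, Chakraborty and Wang [CCW25] show that noisy counts attain, up to constants, the optimal separation for top-$k$ recovery from pairwise comparisons. In our problem such constants sit in the exponent, so a finer analysis is needed.

Harrison and Manurangsi [HM26] found, numerically, a cost of releasing counts in key selection under Rényi privacy. Proposition 5.3 establishes a cost of this kind for ranking.

Competing against algorithms that know the input up to relabeling follows [OS15, VV16]. Our lower bounds build on group privacy, and the one in Section 7 is a standard packing argument [HT10]. The construction in that section borrows from the exponential mechanism [MT07] and from propose-test-release [DL09].

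## 3 Preliminaries

Throughout, $0<\varepsilon\le1$ and $r:=e^{-\varepsilon}$. All constants in $O,\Omega,\Theta$ are absolute, and we have not optimized them.

### 3.1 Differential Privacy

Datasets are neighbors if $\|\boldsymbol w-\boldsymbol w'\|_1=1$. A mechanism is $(\varepsilon,\delta)$-DP if $\Pr_{\boldsymbol w}[T]\le e^\varepsilon\Pr_{\boldsymbol w'}[T]+\delta$ for all neighbors and all output events $T$.

Put $\eta:=\delta/(e^\varepsilon-1)$. Iterating the definition gives, for datasets at distance $j$,
$$\Pr_{\boldsymbol w'}[T]+\eta\ \ge\ r^j\big(\Pr_{\boldsymbol w}[T]+\eta\big).\tag{1}$$
The same holds for expectations of $[0,1]$-valued functions of the output.

### 3.2 The PWS Sanitizer

We treat two cases together.

In the *sparse case*, $\delta>0$ and only keys of positive frequency may be reported. The number of such keys is $n$. Let
$$L:=\frac1\varepsilon\ln\frac{e^\varepsilon-1+2\delta}{\delta(e^\varepsilon+1)},\qquad A:=L,\qquad \xi:=\delta L .$$
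As in [CGSS21] we take $L$ to be an integer. We also assume $\varepsilon L\ge1$.

In the *pure case*, $\delta=0$ and the $n$ keys are public. We set $L=\infty$, $A=-\infty$ and $\xi=0$.

Let $Z$ have law $\Pr[Z=z]=c\,r^{|z|}$ on the integers $|z|\le L$. Then
$$cr^L=\delta,\qquad \varepsilon/3\le c\le\varepsilon,\qquad \eta\le\min\{r^L,\xi\}.$$
PWS gives each key an independent *level* $Y_x=w_x+Z_x$ and reports the key if $Y_x>A$. In the sparse case this is [CGSS21, Lemma 5.2], with values shifted by $L$.

Reported keys are sorted by decreasing $Y_x+V_x$, where the tie-breakers $V_x$ are independent and uniform on $(-\frac12,\frac12)$. The reporting probability at frequency $i$ is $\pi_i:=\Pr[i+Z>A]$, which is the maximum possible. We call $i$ *high* if $\pi_i=1$. This means $i\ge2L+1$ in the sparse case, and it always holds in the pure case.

### 3.3 Measures of Error

To evaluate a sanitizer $M$, we append the unreported keys to its list in uniformly random order. Ties therefore count $\frac12$, as in [CGSS21]. The completed order satisfies the privacy constraints among datasets with the same keys.

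Let $\mathrm{err}_M(x,y)$ be the probability that $y$ precedes $x$ in the completed order, and let
$$\mathrm{Inv}_M(\boldsymbol w):=\sum_{w_x>w_y}\mathrm{err}_M(x,y).$$

A sanitizer is *symmetric* if relabeling the input relabels its output distribution. PWS and Repair are symmetric. By symmetrization, our lower bounds for symmetric sanitizers hold for arbitrary ones on average over relabelings of the keys.

## 4 Repairing a Noisy Order

Let $K:=\lceil3/\varepsilon\rceil$ and $\psi(u):=\min\{1,r^{(u-K)/4}\}$, with $\psi(\infty)=0$.

> **Algorithm 1: Repair**
>
> 1. Report each key $x$ independently with probability $\pi_{w_x}$. For each reported key, draw an integer level $Y_x>A$ with $\Pr[Y_x=t]\propto r^{|t-w_x|}$.
> 2. Sort the reported keys by decreasing $Y_x+V_x$.
> 3. Between consecutive keys there is a *space*, whose length is the difference of their levels. There is also an infinite space above the first key, and a space from the last key down to $A$. Independently declare each space of length $u$ *closed* with probability $\psi(u)$, and *open* otherwise.
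> 4. Two consecutive keys, $y$ above $x$, form a *candidate* if
> $$w_y<Y_x\le Y_y<w_x .$$
> Swap every candidate whose two *outer* spaces, above $y$ and below $x$, are open.
> 5. Return the list, without the levels.

The upper key of a candidate has a level above its frequency, and the lower key has a level below its frequency. So candidates never overlap. Each swap removes one inversion and creates none.

**Theorem 4.1.** Repair is $(\varepsilon,\delta)$-DP and has the optimal reporting probabilities $\pi_i$. On every dataset, every pair with $w_x>w_y$ satisfies
$$\mathrm{err}_{\rm Repair}(x,y)\le\mathrm{err}_{\rm PWS}(x,y)+4\eta .$$
In the pure case $\eta=0$, and the inequality is strict whenever the gap is at least $2$.

The proof is in Appendix A. Step 4 reads the true frequencies, so it is not post-processing. It is paid for by slack in the privacy constraints. When $w_x$ increases, the constraint on how fast probabilities may *fall* is not tight for outcomes with $Y_x>w_x$. A pair that has just become a candidate can be slid upward into that region without changing the output. The open spaces give it room to slide.

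## 5 Kendall Distance

Write $d_{xy}=w_x-w_y$ and define
$$\Phi(\boldsymbol w):=\sum_{w_x>w_y}\Big(1-\pi_{w_x}+r^{d_{xy}}\min\{1+\varepsilon d_{xy},\ \ln(m_x+m_y)\}\Big).$$
Let $\Phi^+(\boldsymbol w)$ be the same sum with the minimum replaced by $1+\varepsilon d_{xy}$. The proofs for this section are in Appendix B.

**Theorem 5.1.** On every dataset $\boldsymbol w$:

1. $\mathrm{Inv}_{\rm Repair}(\boldsymbol w)=O(\Phi(\boldsymbol w))$.
2. Every symmetric $(\varepsilon,\delta)$-DP sanitizer $M$ has $\mathrm{Inv}_M(\boldsymbol w)\ge\Omega(\Phi(\boldsymbol w))-O(n^2\xi)$.
3. $\Omega(\Phi^+(\boldsymbol w))-O(n^2\xi)\le\mathrm{Inv}_{\rm PWS}(\boldsymbol w)\le O(\Phi^+(\boldsymbol w))$.

The additive term is $O(\xi)$ per pair, and it is absent in the pure case.

For example, take any number $n\ge2$ of high frequencies in arithmetic progression with step $d\le L$, where $\varepsilon d$ exceeds a large constant. Repair makes $O(nr^d)$ inversions in expectation, while PWS makes $\Theta(n\,\varepsilon d\,r^d)$. The ratio is unbounded in the pure case. In the sparse case it reaches order $\varepsilon L\approx\ln(\varepsilon/\delta)$.

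The next two statements limit the possible improvement.

**Theorem 5.2.** Let $M$ be symmetric and $(\varepsilon,\delta)$-DP. Let $w_x>w_y$ with $w_x$ high, and put $m=\max\{m_x,m_y\}$. Then
$$1-2\,\mathrm{err}_M(x,y)\le\Big(1+\frac1m\Big)\big(1-2\,\mathrm{err}_{\rm PWS}(x,y)\big).$$

So on high frequencies the expected Kendall-$\tau$ correlation of PWS can at most be doubled. The factor $2$ is tight. With two keys in the pure case, ordering by the sign of $w_x-w_y+Z+V$ has advantage $1-r^d$. As $\varepsilon\to0$ with $d$ fixed, this is asymptotic to $\varepsilon d$, while the advantage of PWS is asymptotic to $\varepsilon d/2$.

**Proposition 5.3.** Suppose a symmetric $(\varepsilon,\delta)$-DP sanitizer $M$ also outputs frequency estimates. Suppose that, for an integer $h\ge0$, each high frequency is estimated within $\pm h$ with probability at least $\frac34$. Then on every dataset, every pair of high frequencies with gap $d$ has
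$$\mathrm{err}_M(x,y)\ge\Big(1+\Big\lfloor\frac d{2h+1}\Big\rfloor\Big)\Big(\frac{r^d}4-\eta\Big).$$

With $h=O(1/\varepsilon)$ this has the order of the error of PWS. The gain of Repair therefore requires withholding the levels.

## 6 The Worst Pair

When frequencies are distinct, Theorem 5.1 removes the factor $\varepsilon d$ from the total error. It cannot be removed from every pair at once, because the keys lying between $x$ and $y$ reveal where the two crossed.

**Theorem 6.1.** Let $n\ge2$ and $d\ge1$, and consider datasets of $n$ keys with high frequencies.

1. Repair inverts each pair of gap $d$ with probability $O(\min\{n,1+\varepsilon d\}\,r^d)$.
2. Every $(\varepsilon,\delta)$-DP sanitizer inverts some pair of gap $d$, on some such dataset, with probability at least $\Omega(\min\{n,1+\varepsilon d\}\,r^d)-n^2\eta$.

The lower bound applies even to a sanitizer designed for this one value of $d$. The proof is in Appendix C.

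## 7 The Entire Order

Call a dataset *$d$-separated* if every two frequencies differ by at least $d$. A sanitizer *succeeds* if its completed order has no inversion.

**Theorem 7.1.** Let $n\ge2$ and $d\ge1$, and consider $d$-separated datasets of $n$ keys with high frequencies.

1. Some $(\varepsilon,\delta)$-DP sanitizer, which is given $d$ and has reporting probabilities $\pi_i$, succeeds on all of them with probability $1-O\big((nr^{2d})^{1/3}\big)$.
2. Every $(\varepsilon,\delta)$-DP sanitizer succeeds on one of them with probability at most $\dfrac{1+n\eta}{1+(n-1)r^{2d}}$.
3. If $d\le L$ and $\varepsilon d$ exceeds a large constant, PWS succeeds on an arithmetic progression of step $d$ with probability at most $\exp(-\Omega(n\,\varepsilon d\,r^d))$.

For $\delta\le\varepsilon/(3n)$, the threshold is therefore $d=(\frac12\ln n\pm O(1))/\varepsilon$. In this range $L\ge(\ln n)/\varepsilon$, so PWS fails with probability tending to $1$ even at $d=\lfloor(\ln n)/\varepsilon\rfloor$.

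Just above the threshold, every symmetric sanitizer makes at least $n^{1/2-o(1)}$ inversions in expectation on the progression (Lemma B.1). The sanitizer in part 1 confines all of its inversions to a rare event. The proof is in Appendix D. We make no claim about this sanitizer's running time.

## Conclusion

PWS is nearly optimal for ranking when many keys share a frequency, or when frequencies must be published as well. On well-separated frequencies, joint processing reduces the Kendall distance by a factor of order $\varepsilon d$ and lowers the gap needed for the exact order to $(\ln n)/(2\varepsilon)$. Both improvements are optimal. It remains open to remove the additive terms in the sparse case, to find matching constructions under sampling, and to reach the threshold of Theorem 7.1 efficiently.

## Appendix A. Proofs: Privacy of Repair

We first fix the set of reported keys and work with unnormalized weights. Frequencies may be arbitrary integers. Levels range over the integers in an interval $(A,B)$, where either end may be infinite, and the top space ends at $B$.

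A *configuration* consists of levels, tie-breakers and states of the spaces. Its weight under $\mu_{\boldsymbol w}$ is $\prod_xr^{|Y_x-w_x|}$, times the probability of the states, times Lebesgue measure on the tie-breakers. Let $R_{\boldsymbol w}$ be the list produced by step 4, and put $Q_{\boldsymbol w}(\sigma):=\mu_{\boldsymbol w}(R_{\boldsymbol w}=\sigma)$.

**Lemma A.1.** $Q_{\boldsymbol w}(\sigma)\le e^\varepsilon Q_{\boldsymbol w'}(\sigma)$ for all neighbors $\boldsymbol w,\boldsymbol w'$ and all $\sigma$.

We need two auxiliary facts. The first says that closing a space costs at most a factor $2$ on either side of it.

Fix a list $\rho$ of keys. Consider partial configurations consisting of these keys and the space above each of them, with lowest level $b$. Let $H^{o}(b)$ be the weight of those that step 4 turns into $\rho$ when the space beneath them is open. Let $H^{c}(b)$ be the same when that space is closed. The probability of the state of that space is not included. If $\rho$ is empty, take $b=B$ and $H^o(B)=H^c(B)=1$.

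**Lemma A.2.** $H^o(b)\le2H^c(b)$.

*Proof.* Consider the configurations counted by $H^o(b)$. Those in which the lowest two keys are not swapped are also counted by $H^c(b)$.

In the others, the lowest two keys form a swapped candidate, $y$ above $x$. Let $s=Y_y-Y_x$. Candidates do not overlap, so the state of the space between $y$ and $x$ does not affect the output. We sum over that state.

Now exchange the levels and tie-breakers of $x$ and $y$, and close the space between them. This map is injective and preserves $b$. It multiplies the weight by $r^{-2s}\psi(s)\ge1$.

In the image, $x$ is above $y$ and the two are not a candidate. The key $x$ cannot be swapped with the key above it, because the space below $x$ is closed. All other pairs behave as before. So the image is counted by $H^c(b)$. ∎

The second fact describes how far a pair slides. Let $D:=\frac12+\sum_{s\ge1}r^s=\frac{1+r}{2(1-r)}$. Let $I$ and $S$ be independent, with
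$$\Pr[I=i]=(r^{-2}-1)r^{2i}\ \ (i\ge1),\qquad\Pr[S=0]=\frac1{2D},\qquad\Pr[S=s]=\frac{r^s}D\ \ (s\ge1).$$
Put $J=I+S$.

**Lemma A.3.** $\mathbb E\,e^{\varepsilon J/4}\le2$, $\ \mathbb E\,r^J\le\frac13$, and $\Pr[J>K+1]\le\frac19$.

*Proof.* Summing geometric series and using the concavity of $1-e^{-u}$ and $\tanh u$,
$$\mathbb E\,e^{\varepsilon J/4}=e^{\varepsilon/4}\,\frac{1-r^2}{1-r^{7/4}}\cdot\frac{\tanh(\varepsilon/2)}{\tanh(3\varepsilon/8)}\le e^{1/4}\cdot\frac87\cdot\frac43<2 .$$
Next, $\mathbb E\,r^J=\frac{r(1+r^2)}{(1+r)(1+r+r^2)}$. The bound $\frac13$ is equivalent to $(1-r)(1+2r^2)\ge0$.

Finally, $\Pr[J=j]\le\frac{r^j}D(r^{-2}-1)\sum_{i\ge1}r^i=2(1-r)r^{j-1}$. Hence $\Pr[J>K+1]\le2r^{K+1}\le2e^{-3}<\frac19$. ∎

*Proof of Lemma A.1.* Negating the frequencies, levels, tie-breakers and interval reverses the output and preserves the swapping rule. So we may assume that $\boldsymbol w'$ increases the frequency of a key $x$. After a translation, $w_x=0$ and $w'_x=1$.

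Let $\nu:=e^\varepsilon\mu_{\boldsymbol w'}-\mu_{\boldsymbol w}$. This is a nonnegative measure. It is obtained from $\mu_{\boldsymbol w}$ by replacing the factor for $Y_x=i$ with $(r^{-2}-1)r^i$ when $i\ge1$, and with $0$ when $i\le0$. We have
$$e^\varepsilon Q_{\boldsymbol w'}(\sigma)=\mu_{\boldsymbol w}(R_{\boldsymbol w'}=\sigma)+\nu(R_{\boldsymbol w'}=\sigma).$$
It therefore suffices to prove
$$\mu_{\boldsymbol w}(R_{\boldsymbol w}=\sigma\ne R_{\boldsymbol w'})\le\nu(R_{\boldsymbol w'}=\sigma).\tag{2}$$

If $R_{\boldsymbol w}\ne R_{\boldsymbol w'}$, then $x$ and an adjacent key $y$ have open outer spaces and form a candidate under exactly one of the two datasets. There are two possibilities.

* **(a)** $y$ is above $x$, $\ w_y=-d<0$, and $-d<Y_x\le Y_y=0$. The pair is swapped only under $\boldsymbol w'$.
* **(b)** $x$ is above $y$, $\ w_y=d\ge2$, and $1=Y_y\le Y_x<d$. The pair is swapped only under $\boldsymbol w$.

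In (a), neither key belongs to another candidate under $\boldsymbol w$, since $Y_y>w_y$ and $Y_x\le w_x$. So in both cases $\sigma=(\rho,y,x,\rho')$, where $\rho$ and $\rho'$ list the keys above and below the pair. Thus $\sigma$ determines $y$, the two lists, and which case applies.

Define $H^o,H^c$ for $\rho$ as above. Let $H_-(a)$ be the analogous weight for $\rho'$, with highest level $a$ and the space above it open. If $\rho'$ is empty, then $a=A$. Write $o(u)=1-\psi(u)$, which is nondecreasing. We prove (2) separately for each value of $(a,b)$.

On the right of (2) we count only configurations in which $y$ is directly above $x$,
$$1\le Y_x=i\le Y_y=j<b,$$
and the space below $x$ is open. Including the factor $\frac12$ for the tie-breakers when $i=j$, the two keys contribute to $\nu$ the factor
$$D\,\Pr[I=i,J=j]\ r^{|j-w_y|-j}.\tag{3}$$
Provided $y$ is not swapped with the key above it, the keys above $y$, together with the space above $y$, yield $\rho$ with weight
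$$o(b-j)H^o(b)+\psi(b-j)H^c(b)\ \ge\ \big(1-\tfrac12\psi(b-j)\big)H^o(b),\tag{4}$$
by Lemma A.2.

**Case (a).** The left side of (2) vanishes unless $b>K$ and $a<0$. Summing over $Y_x\le0$ shows that it is at most
$$Dr^d\,\big(1-\psi(b)\big)\,H^o(b)\,o(-a)H_-(a).$$

In the configurations counted on the right, neither key belongs to a candidate under $\boldsymbol w'$:

* The pair $(y,x)$ would need $j<w'_x=1$.
* The key $x$ and the key below it would need $a>w'_x=1$.
* The key $y$ and the key above it would need $j<w_y$.

By (3), (4) and $o(i-a)\ge o(-a)$, the right side of (2) is at least
$$Dr^d\ \mathbb E\big[1-\tfrac12\psi(b-J);\,J<b\big]\ H^o(b)\,o(-a)H_-(a).$$
If $b=\infty$ we are done. Otherwise, note that $J\ge b$ implies $r^{(b-J-K)/4}\ge e^{3/4}>2$. By Lemma A.3,
$$\Pr[J\ge b]+\tfrac12\mathbb E[\psi(b-J);J<b]\le\tfrac12\,\mathbb E\,r^{(b-J-K)/4}\le r^{(b-K)/4}=\psi(b).$$
This proves (2) in case (a).

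**Case (b).** The left side of (2) vanishes unless $b>K+1$ and $a<1$. The two keys contribute at most $Dr^d\Pr[S\le d-2]\le Dr^d(1-r^d)$. So the left side is at most
$$Dr^d\,(1-r^d)\,H^o(b)\,o(1-a)H_-(a).$$

On the right we keep only $j\le K+1$. The space between $y$ and $x$ then has length at most $K$, so it is closed. Hence neither key is swapped with its other neighbor. They are not swapped with each other, since $w_y>w'_x$. By (3) and (4), the right side is at least
$$Dr^d\cdot\tfrac12\,\mathbb E\big[e^{2\varepsilon\min\{d,J\}};\,J\le K+1\big]\ H^o(b)\,o(1-a)H_-(a).$$
Now
$$e^{2\varepsilon\min\{d,J\}}\ge1+2(1-r^d)(1-r^J)\ge(1-r^d)(3-2r^J).$$
Lemma A.3 gives $\mathbb E[3-2r^J;\,J\le K+1]\ge3-\frac23-\frac39=2$. This proves (2) in case (b). ∎

*Proof of Theorem 4.1.* In the pure case the total mass of $\mu_{\boldsymbol w}$ does not depend on $\boldsymbol w$, so Lemma A.1 gives privacy. Steps 1 and 2 are exactly PWS, and step 4 only removes inversions. A pair with gap at least $2$ is swapped with positive probability.

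In the sparse case, let $C_i:=\sum_{t>L}r^{|t-i|}$ and $\gamma_i:=\pi_i/C_i$. A key of frequency $i$ is reported with level $t>L$ with probability $\gamma_ir^{|t-i|}$. We have
$$C_{i+1}-C_i=r^{|L-i|},\qquad C_{i+1}\le e^\varepsilon C_i,\qquad cC_0=\eta .$$
For $i\le2L+1$ we have $\pi_i=c(C_i-C_0)$, so $\gamma_i=c(1-C_0/C_i)$ is increasing. For $i\ge2L+1$, $\gamma_i=1/C_i$ is decreasing. In particular $\gamma_i\le c$ for all $i$, and
$$\begin{aligned}(\gamma_{i+1}-\gamma_i)C_{i+1}&=\eta\,(C_{i+1}/C_i-1)\le\delta&&(i\le2L),\\(\gamma_i-\gamma_{i+1})C_i&=\gamma_{i+1}r^{i-L}\le\delta&&(i\ge2L+1).\end{aligned}$$

Let the frequency of $x$ be $i$ or $i+1$, and condition on the set of other reported keys. At frequency $i$, an output event has probability $P_i=(1-\pi_i)p+\gamma_iq_i$. Here $p\in[0,1]$ does not depend on $i$, and $0\le q_i\le C_i$. By Lemma A.1, $q_i$ and $q_{i+1}$ are within a factor $e^\varepsilon$. Hence
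$$\begin{aligned}P_{i+1}-e^\varepsilon P_i&\le(\gamma_{i+1}-\gamma_i)_+C_{i+1}\le\delta,\\P_i-e^\varepsilon P_{i+1}&\le\big(1-\pi_i-e^\varepsilon(1-\pi_{i+1})\big)_++(\gamma_i-\gamma_{i+1})_+C_i\le\delta .\end{aligned}$$
In the last line, the first term is at most $\delta$ by the privacy of PWS, and it vanishes for $i\ge2L+1$. The second term vanishes for $i\le2L$. This proves privacy.

Since $\gamma_i\le c$, the outcome of step 1 for one key is within total variation distance $\sum_{|z|>L}cr^{|z|}=2\eta$ of its outcome under PWS. Applying this to $x$ and $y$ gives the error bound. ∎

## Appendix B. Proofs: Kendall Distance

### B.1 Lower Bounds

Fix a pair with gap $d$ and a symmetric sanitizer $M$. We assume $m:=m_y\ge m_x$. The other case is the mirror image, in which $y$ is raised rather than $x$ lowered.

Let $\boldsymbol w^\circ$ be obtained by lowering the frequency of $x$ to $w_y$. Let $E_k$ be the event that at least $k$ of the $m$ original keys of frequency $w_y$ precede $x$. By symmetry,
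$$\Pr_{\boldsymbol w^\circ}[E_k]=1-\frac k{m+1},\qquad\mathrm{err}_M(x,y)=\frac1m\sum_{k=1}^m\Pr_{\boldsymbol w}[E_k].\tag{5}$$

*Proof of Theorem 5.2.* Let
$$G(\alpha):=\max\{0,\ r(\alpha-\delta),\ 1-\delta-e^\varepsilon(1-\alpha)\}.$$
An event of probability $\alpha$ has probability at least $G(\alpha)$ on any neighboring dataset. The function $G$ and its iterates $G^d$ are convex and nondecreasing, map $[0,1]$ to itself, and vanish at $0$.

Let $F$ be the distribution function of $Z+V$. We claim that $F(u-1)=G(F(u))$ for all $u\le L+\frac12$. The inequality $\ge$ holds because adding $Z+V$ is $(\varepsilon,\delta)$-DP. For equality, $F(u-1)$ equals the first term of the maximum when $u\le-L+\frac12$, the second when $-L+\frac12\le u\le\frac12$, and the third when $\frac12\le u\le L+\frac12$.

Since $w_x$ is high, it follows that
$$\mathrm{err}_{\rm PWS}(x,y)=\int F(u-d)\,dF(u)=\int_0^1G^d(\alpha)\,d\alpha .$$
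The trapezoid rule overestimates the integral of a convex function. So (5) gives
$$m\cdot\mathrm{err}_M(x,y)\ge\sum_{k=1}^mG^d\Big(\frac k{m+1}\Big)\ge(m+1)\,\mathrm{err}_{\rm PWS}(x,y)-\frac12 .$$
Rearranging proves the theorem. ∎

**Lemma B.1.** If $d\le L$, every symmetric $(\varepsilon,\delta)$-DP sanitizer has
$$\mathrm{err}_M(x,y)\ge\Omega\big(r^d\min\{1+\varepsilon d,\ln(m_x+m_y)\}\big)-\eta .$$
Moreover, $\mathrm{err}_{\rm PWS}(x,y)\ge\Omega((1+\varepsilon d)r^d)-\eta$.

*Proof.* Take $k$ with $\beta:=k/(m+1)\le\frac12$. Let $j\ge0$ be the largest integer with $e^{\varepsilon j}(\beta+\eta)\le\frac12+\eta$. Then $e^{\varepsilon j}\ge1/(2e(\beta+\eta))$.

Move from $\boldsymbol w^\circ$ to $\boldsymbol w$ in $d$ steps. By (1) applied to its complement, $E_k$ has probability at least $\frac12$ during the first $j$ steps. If $j<d$, applying (1) to the remaining steps gives $\Pr_{\boldsymbol w}[E_k]\ge r^{d-j}/2-\eta$. Since $\eta\le r^d$, in either case
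$$\Pr_{\boldsymbol w}[E_k]\ge\frac{r^d}{4e(\beta+r^d)}-\eta .$$
Bounding each term below by $\frac23$, and separately comparing with an integral, we get
$$\frac1m\sum_{1\le k\le(m+1)/2}\frac1{\frac k{m+1}+r^d}\ \ge\ \max\Big\{\frac13,\ \min\{\ln(m+1),\varepsilon d\}-\ln4\Big\}.$$
With (5), this proves the first claim. The error of PWS on a pair does not depend on the other keys, so the second claim follows by taking $m$ large. ∎

*Proof of Proposition 5.3.* Let $t\in\{w_y,\ w_y+2h+1,\ \dots\}$ with $t\le w_x$. Let $T_t$ be the event that $y$ precedes $x$ and the estimate for $x$ lies within $\pm h$ of $t$. These events are disjoint.

On the dataset in which $x$ and $y$ both have frequency $t$, the event $T_t$ has probability at least $\frac12-\frac14$. That dataset is at distance $d$ from $\boldsymbol w$. Apply (1) and sum over $t$. ∎

### B.2 Upper Bounds

Let $\ell:=\lceil1/\varepsilon\rceil$. For a pair with gap $d$, divide the integers in $[w_y,w_x]$ into consecutive *cells* of $\ell$ integers, the last possibly shorter. Let $N_{xy}$ be the number of cells that contain the level of a reported key other than $x$ and $y$. Then $N_{xy}\le\min\{n-2,\,1+\varepsilon d\}$.

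**Lemma B.2.** We have
$$\mathrm{err}_{\rm Repair}(x,y)\le1-\pi_{w_x}+O\big(r^d(1+\mathbb EN_{xy})\big),\qquad\mathrm{err}_{\rm PWS}(x,y)\le1-\pi_{w_x}+O\big(r^d(1+\varepsilon d)\big).$$

*Proof.* Under either sanitizer, a key of frequency $i$ is reported with level $t$ with probability at most $\varepsilon r^{|t-i|}$. If $x$ is reported and the pair is inverted, then $y$ is reported and $Y_y\ge Y_x$.

The events $Y_x\le w_y$ and $Y_y\ge w_x$ each have probability at most $2r^d$. Otherwise $Y_x=t$ and $Y_y=t+s$ with $w_y<t\le t+s<w_x$. Each such $(t,s)$ has probability at most $\varepsilon^2r^{d+s}$. Summing over $(t,s)$ proves the bound for PWS.

For Repair, condition on the other keys. Let $h(t)$ be the distance from $t$ to the set consisting of their levels and $A$. If $h(t)>s$, an inverted pair is a candidate whose outer spaces have length at least $h(t)-s$. It therefore stays inverted with probability at most $2r^{(h(t)-s-K)/4}$. This bound is trivially valid when $h(t)\le s$. The total is at most
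$$2e^{\varepsilon K/4}\,\varepsilon^2r^d\sum_{s\ge0}r^{3s/4}\sum_{w_y<t<w_x}r^{h(t)/4}.$$
The sum over $s$ is $O(1/\varepsilon)$. In the sum over $t$, each occupied cell accounts for $O(1/\varepsilon)$. So does $A$, so do all levels below $w_y$ together, and so do all levels above $w_x$ together. ∎

*Proof of Theorem 5.1.* **Parts 2 and 3.** In the sparse case, a key of frequency $0$ is unreported with probability $1$. So under any sanitizer, a key of frequency $i$ is unreported with probability at least $G^i(1)=F(L+\frac12-i)=1-\pi_i$. Hence $\mathrm{err}_M(x,y)\ge(1-\pi_{w_x})/2$.

Average this bound with Lemma B.1 for pairs with $d\le L$. For pairs with $d>L$, use $(1+\varepsilon d)r^d\le(1+\varepsilon L)r^L\le6\xi$. This gives both lower bounds. The upper bound for PWS is in Lemma B.2.

**Part 1.** Let $v_1<v_2<\cdots$ be the distinct frequencies, with multiplicities $m_1,m_2,\dots$, and let $d_{ij}=v_j-v_i$. Put $\Psi:=\sum_{i<j}m_im_jr^{d_{ij}}$, so that $\Psi\le\Phi/\ln2$. By Lemma B.2, it suffices to show
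$$\sum_{w_x>w_y}r^{d_{xy}}\,\mathbb EN_{xy}=O(\Phi).$$

*Consecutive frequencies.* Let $w_y=v_i$ and $w_x=v_{i+1}$. Define
$$\alpha_i:=\sum_{h\le i}m_hr^{v_i-v_h},\qquad\alpha'_{i+1}:=\sum_{h>i}m_hr^{v_h-v_{i+1}}.$$
Some key of frequency at most $v_i$ has level at least $v_i+t$ with probability at most $2\alpha_ir^t$. These keys therefore occupy $O(1+\ln\alpha_i)$ cells in expectation. Also $\ln\alpha_i\le\ln m_i+\alpha_i/m_i$. The same reasoning applies to the keys of frequency at least $v_{i+1}$. So
$$\mathbb EN_{xy}=O\Big(\min\{1+\varepsilon d_{xy},\ln(m_i+m_{i+1})\}+\frac{\alpha_i}{m_i}+\frac{\alpha'_{i+1}}{m_{i+1}}\Big).$$
Multiply by $m_im_{i+1}r^{d_{i,i+1}}$ and sum over $i$. The first term gives at most $\Phi$, and each of the other two gives exactly $\Psi$.

*Other pairs.* For $j\ge i+2$, the contribution is at most $m_im_j(1+\varepsilon d_{ij})r^{d_{ij}}$. If $m_im_j\ge e^{\varepsilon d_{ij}/4}$, this is within a constant factor of the corresponding term of $\Phi$. Otherwise it is $O(r^{d_{ij}/2})$. It remains to show
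$$\sum_{j\ge i+2}r^{d_{ij}/2}=O(\Psi).$$

Divide $\mathbb Z$ into blocks of $\ell$ consecutive integers. Call $i$ a *leader* if $v_i$ is the smallest frequency in its block. For fixed $i$, the sum over leaders $j\ge i+2$ is dominated by a geometric series and is $O(r^{d_{i,i+2}/2})$. Moreover,
$$r^{d_{i,i+2}/2}\le r^{d_{i,i+1}}+r^{d_{i+1,i+2}}.$$
So the terms in which $j$ is a leader total $O(\Psi)$. By the same argument with $j$ fixed, so do the terms in which $i$ is a leader.

Let $f_a$ be the number of non-leaders in block $a$. The remaining terms total at most
$$\sum_{a,b}f_af_b\,e^{-(|a-b|-1)/2}=O\Big(\sum_af_a^2\Big).$$
Block $a$ contains at least $f_a^2/2$ pairs of distinct frequencies, and each contributes at least $1/e$ to $\Psi$. So this total is also $O(\Psi)$. ∎

## Appendix C. Proofs: The Worst Pair

*Proof of Theorem 6.1.* Part 1 follows from Lemma B.2.

For part 2, let $N:=\min\{n,\lfloor d/\ell\rfloor\}$, where $\ell=\lceil1/\varepsilon\rceil$, and fix a high frequency $w_0$. If $N\le2$, then $\min\{n,1+\varepsilon d\}=O(1)$. In that case give all keys frequency $w_0$. Some key $y$ precedes another key $x$ with probability at least $\frac12$. Raise $w_x$ by $d$ and apply (1).

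Now let $N\ge3$, so that $N=\Omega(\min\{n,1+\varepsilon d\})$. For $t\in[N]^N$, let $\boldsymbol w(t)$ give key $z\in[N]$ the frequency $w_0+\ell t_z$. The other keys have frequency $w_0$, and we delete them from the output order $\sigma$.

For distinct $x,y\in[N]$, let $\boldsymbol w^{xy}(t)$ be obtained by moving $x$ to $w_0+d$ and $y$ to $w_0$. This dataset does not depend on $t_x$ or $t_y$. Its distance from $\boldsymbol w(t)$ is $d-\ell(t_x-t_y)$.

Let $\kappa(j):=e^{-|j|/8}/17$, so that $\sum_{j\in\mathbb Z}\kappa(j)\le1$. If $x$ directly follows $y$ in $\sigma$, and $y$ directly follows some key $z$, put
$$\varphi^{xy}_t(\sigma):=\kappa(t_y-t_z)\,\kappa(t_x-t_y).$$
Otherwise put $\varphi^{xy}_t(\sigma):=0$. The sum of $\varphi_t^{xy}$ over $t_x$ and $t_y$ is at most the indicator that $y$ precedes $x$. By (1), the error on $\boldsymbol w^{xy}(t)$ is at least
$$r^d\sum_{t_x,t_y}e^{\varepsilon\ell(t_x-t_y)}\ \mathbb E_{\boldsymbol w(t)}\varphi^{xy}_t\ -\ N^2\eta .$$

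Average over the other coordinates of $t$ and over the ordered pairs $(x,y)$. It follows that some dataset and pair have error at least
$$\frac{r^d}{17^2}\ \mathbb E\sum_{i=2}^{N-1}e^{u_i}\ -\ N^2\eta .$$
Here $t$ is uniform, $\sigma$ is the output on $\boldsymbol w(t)$, and
$$\Delta_i:=t_{\sigma(i+1)}-t_{\sigma(i)},\qquad u_i:=\varepsilon\ell\,\Delta_i-\tfrac18\big(|\Delta_{i-1}|+|\Delta_i|\big).$$

We show that $\sum_ie^{u_i}=\Omega(N)$ for every $t$ and $\sigma$. All sums below are over $2\le i\le N-1$. Let $T=\sum_i|\Delta_i|$. Then
$$1\le\varepsilon\ell\le2,\qquad\Big|\sum_i\Delta_i\Big|\le N,\qquad\sum_i\big(|\Delta_{i-1}|+|\Delta_i|\big)\le2T+N .$$

If $T\ge3N$, then $e^u\ge u_+$ gives
$$\sum_ie^{u_i}\ge\sum_i(\Delta_i)_+-\frac{2T+N}8\ge\frac{T-N}2-\frac{2T+N}8\ge\frac N8 .$$
If $T<3N$, then $\sum_iu_i\ge-3N\ge-9(N-2)$. Jensen's inequality gives $\sum_ie^{u_i}\ge(N-2)e^{-9}$. ∎

## Appendix D. Proofs: The Entire Order

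Fix $n$ keys and an integer $g$ with $\varepsilon g\ge6$. Let $\Gamma(\boldsymbol w)$ be the $\ell_1$ distance from $\boldsymbol w$ to the set of $g$-separated integer vectors. Put $\rho:=e^{-(\varepsilon-1/g)}$. For an order $\sigma$, define
$$h_\sigma(\boldsymbol w):=\sum_{i<n}\big(g-w_{\sigma(i)}+w_{\sigma(i+1)}\big)_+,\qquad a_\sigma(\boldsymbol w):=\rho^{\,h_\sigma(\boldsymbol w)}\,e^{-\Gamma(\boldsymbol w)/g}.$$

Changing one frequency by $1$ raises at most one term of $h_\sigma$ and lowers at most one, each by at most $1$. So $h_\sigma$ and $\Gamma$ are both $1$-Lipschitz, and $a_\sigma$ changes by a factor of at most $e^\varepsilon$ between neighbors.

Dividing by $\sum_\sigma a_\sigma$, as the exponential mechanism does, could cost the factor $2$ that we want to gain. The next lemma lets us avoid that division.

**Lemma D.1.** For every $\boldsymbol w$, $\ \sum_\sigma a_\sigma(\boldsymbol w)\le\exp(311\,nr^{2g})$.

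*Proof.* Label the keys so that $w_1\ge\dots\ge w_n$. Let $t:=\rho^g=e\,r^g$, and note that $et\le\frac12$. Let $P_k$ be the sum of $\rho^{h_\sigma}$ over all orders $\sigma$ of the keys $1,\dots,k$. Let $P'_k$ be the part of this sum in which $k$ is not last. Thus $P_1=1$ and $P'_1=0$.

Insert key $k$ into an order of the keys $1,\dots,k-1$.

* At the end, the weight is multiplied by at most $1$.
* At the front, before key $b$, it is multiplied by $t\rho^{w_b-w_k}$.
* Between keys $a$ and $b$, put $\alpha=w_a-w_k$ and $\beta=w_b-w_k$. The exponent grows by $(g-\alpha)_++g+\beta-(g-\alpha+\beta)_+$. This is at least $g+\beta$ if the last term vanishes, and it equals $g+(\alpha-g)_+$ otherwise. So the weight is multiplied by at most $t(\rho^\beta+\rho^{(\alpha-g)_+})$.

Key $k-1$ can play the role of $a$ only when it is not last. Define
$$c_k:=\sum_{b<k}\rho^{w_b-w_k}+\sum_{a<k-1}\rho^{(w_a-w_k-g)_+}.$$
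Then $P'_k\le tc_kP_{k-1}+tP'_{k-1}$ and $P_k\le P_{k-1}+P'_k$. Hence $P_k+P'_k\le(1+2tc_k)(P_{k-1}+P'_{k-1})$, and
$$P_n\le\exp\Big(2t\sum_kc_k\Big).$$

Call a pair $a<k$ *crowded* if $w_a-w_k<(g-1/\varepsilon)(k-a)$. A pair that is not crowded has $\rho^{w_a-w_k}\le(et)^{k-a}$. Such pairs contribute to $c_k$ at most
$$\sum_{j\ge1}(et)^j+\frac1t\sum_{j\ge2}(et)^j\le21t .$$

Let $\boldsymbol v$ be a nearest $g$-separated vector. Sorting does not increase $\ell_1$ distance, so we may take $\boldsymbol v$ decreasing. Put $z_x=|w_x-v_x|$. A crowded pair has $z_a+z_k>(k-a)/\varepsilon$, so $k-a<2\varepsilon\max\{z_a,z_k\}$. There are therefore at most $\sum_x4\varepsilon z_x=4\varepsilon\Gamma$ crowded pairs. Each contributes at most $2$ to $\sum_kc_k$. Thus
$$P_n\le\exp\big(42\,nt^2+16\,t\varepsilon\,\Gamma\big).$$
Finally, $42e^2\le311$, and $16t\varepsilon\le1/g$ because $\varepsilon g\ge6$. ∎

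*Proof of Theorem 7.1.* **Part 1, pure case.** Let $\lambda:=nr^{2d}$. If $\lambda$ exceeds a small absolute constant, the claim is vacuous and we output a uniformly random order. Otherwise put
$$g:=d-\Big\lfloor\frac{\ln(1/\lambda)}{3\varepsilon}\Big\rfloor,\qquad\zeta:=\exp(311\,nr^{2g})-1 .$$
Then $nr^{2g}\le\lambda^{1/3}$ and $r^{d-g}\le e\lambda^{1/3}$. For small $\lambda$ this gives $\varepsilon g\ge6$, $\ \zeta<1$, and $\zeta=O(\lambda^{1/3})$.

Define
$$s(\boldsymbol w):=\Big(\min_{x\ne y}|w_x-w_y|-g\Big)_+,\qquad\theta(s):=\frac{1-\zeta}{1+3r^s}.$$
The sanitizer outputs each order $\sigma$ with probability $\theta(0)a_\sigma(\boldsymbol w)$, with one exception. If $\boldsymbol w$ is $g$-separated, its true order is output with probability $\theta(s(\boldsymbol w))$. That order has $a_\sigma=1$, so the two rules agree when $s=0$. With the remaining probability the sanitizer outputs $\bot$, which is then replaced by a uniformly random order.

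We use an elementary fact. If $u,u'\in[0,\beta/2]$ are within a factor $e^\varepsilon$, then so are $\beta-u$ and $\beta-u'$. Indeed, for $u<u'$ their ratio is at most $1+(u'-u)/u'\le2-r\le e^\varepsilon$.

Consider two neighbors. Suppose first that both have $s=0$. Then the probability of each order changes by a factor of at most $e^\varepsilon$. By Lemma D.1 these probabilities total at most $\frac14$. The fact with $\beta=1$ handles $\bot$.

Otherwise both neighbors are $g$-separated and have the same true order. The other orders have total probability $u\le\theta(0)\zeta\le\zeta/2$, and
$$\Pr[\bot]=\big(1-\zeta-\theta(s)\big)+(\zeta-u)\ge0 .$$
Since $s$ is $1$-Lipschitz, both $\theta(s)$ and $1-\zeta-\theta(s)$ change by a factor of at most $e^\varepsilon$. So does the probability of each other order. By the fact with $\beta=\zeta$, so does $\zeta-u$. The sanitizer is thus well defined and $\varepsilon$-DP.

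On a $d$-separated dataset it succeeds with probability at least
$$\theta(d-g)\ge1-\zeta-3r^{d-g}=1-O(\lambda^{1/3}).$$

**Part 1, sparse case.** Select keys independently with probabilities $\pi_{w_x}$. Run the pure sanitizer for the selected keys on the frequencies $\max\{w_x,2L+1\}$. A change between frequencies $i$ and $i+1$ affects only the selection step when $i\le2L$, and only the ranking step when $i\ge2L+1$. So the combination is $(\varepsilon,\delta)$-DP. On high frequencies it coincides with the pure sanitizer.

**Part 2.** Symmetrize the sanitizer, and let $p$ be its success probability on an arithmetic progression $\boldsymbol w$ of step $d$. Exchanging the frequencies of two consecutive keys gives a dataset at distance $2d$, on which the success probability is also $p$. By (1), each of these $n-1$ incorrect orders has probability at least $r^{2d}p-\eta$ on $\boldsymbol w$. Hence
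$$p+(n-1)(r^{2d}p-\eta)\le1,$$
which gives the bound. The original sanitizer succeeds with probability at most $p$ on some relabeling of $\boldsymbol w$.

**Part 3.** Take $\lfloor n/2\rfloor$ disjoint pairs of consecutive keys. PWS inverts them independently. By Lemma B.1 and $\eta\le r^d$, each is inverted with probability $\Omega(\varepsilon d\,r^d)$ once $\varepsilon d$ is large enough. ∎
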